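\documentclass[12pt]{iopart}
\newtheorem{theorem}{Theorem}
\begin{document}
\paper{A local Pauli principle for the circular Coulomb gas: integer test charges at $\beta\le2$ and real charges $\xi\ge1$ at $\beta=2$}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A note by Schomerus [arXiv:0806.2602 (2008)] determines the dipole moment and the mean secular coefficients of a circular Coulomb gas with one test charge. Here I admit any number of test charges, each with Boltzmann factor $|x-z|^{2\xi}$. I show that the density of the gas nowhere exceeds the value obtained by spreading all charges, mobile and fixed, uniformly over the circle. This holds for every particle number in two cases: integer $\xi$ at any inverse temperature $\beta\le2$, and real $\xi\ge1$ at $\beta=2$. Both thresholds are sharp. The first case follows from an exact representation of the gas by random holes. The second follows from a Nikolskii inequality for polynomials with real multiplicities $\ge1$, proved by means of a Poisson--Boltzmann equation. At $\beta=2$ and for charges $\ge1$, this also gives a Hadamard--Fischer inequality which separates integer test charges from any number of non-integer ones.
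\end{abstract}

\section{Purpose and results}
Jokela, J\"arvinen and Keski-Vakkuri \cite{jokela} expressed the correlation functions of timelike boundary Liouville theory through a gas of $N$ unit charges $x_i=\rme^{\rmi t_i}$, which are repelled by fixed test charges at $z_a=\rme^{\rmi\tau_a}$. At inverse temperature $\beta$ (equal to $2$ in \cite{jokela}) the joint density of this gas is proportional to
\begin{equation}
\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^Nw(x_i),\qquad
w(x)=\prod_{a=1}^n|x-z_a|^{2\xi_a}.
\label{eq:gas}
\end{equation}
In units of the mobile charges, the test charges add up to $Q=(2/\beta)\sum_a\xi_a$. Throughout, $x=\rme^{\rmi t}$, and $\oint$ denotes the average $\int_0^{2\pi}\rmd t/2\pi$. The mean density $\rho$ is normalized by $\oint\rho=N$.

For one test charge and $\beta=2$, Schomerus \cite{schomerus} computed the averages of all elementary symmetric functions $e_k$ of the $x_i$, and thereby the first Fourier coefficient of $\rho$. For several charges, the authors of \cite{jokela} rely on an approximation in which each test charge is pictured as a cluster of particles from a uniform gas of $N+Q$ particles. For $\beta=2$ and integer $\xi_a$ this picture is exact. The gas then consists of fermions confined to $N+Q$ plane waves, and the Pauli principle gives $\rho\le N+Q$.

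In this paper I show that the same bound holds where this description is not available.

\begin{theorem}\label{th:pauli}
Assume that either
\begin{itemize}
\item[(a)] $0<\beta\le2$ and all $\xi_a$ are positive integers, or
\item[(b)] $\beta=2$ and all $\xi_a$ are real numbers $\ge1$.
\end{itemize}
Then, for all $N$ and $n$ and all positions of the test charges,
\begin{equation}
\rho(x)\le N+Q\quad\mbox{at every point of the circle.}
\label{eq:pauli}
\end{equation}
\end{theorem}

The screening cloud $N+Q-\rho$ is therefore a nonnegative function of total mass $Q$. In particular, the mean number of particles in any measurable set of normalized length $s$ lies between $(N+Q)s-Q$ and $(N+Q)s$. Statement (a) fails for every $\beta>2$, and statement (b) fails for a single charge of any strength $0<\xi<1$.

Case (a) is a consequence of an identity that holds for all polynomial wave functions. Write $p_k(x)=\sum_ix_i^k$.

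\begin{theorem}\label{th:holes}
Let $0<\beta\le2$ and $\alpha=2/\beta$. Let $\Psi\ne0$ be a symmetric polynomial in $x_1,\ldots,x_N$, of degree at most $m$ in each variable, and let $\langle\cdot\rangle$ be the average with weight $|\Psi|^2\prod_{i<j}|x_i-x_j|^\beta$. There is a probability distribution of $m$ points $y_1,\ldots,y_m$ on the circle such that, for every polynomial $f$,
\begin{equation}
\langle f(p_1(x),p_2(x),\ldots)\rangle={\rm E}\,f(-\alpha p_1(y),-\alpha p_2(y),\ldots).
\label{eq:holes}
\end{equation}
The densities of the particles and of these holes obey $\rho+\alpha\rho_{\rm h}=N+\alpha m$.
\end{theorem}

The gas (\ref{eq:gas}) corresponds to $\Psi=\prod_{i,a}(x_i-z_a)^{\xi_a}$ and $\alpha m=Q$. Applied to the secular polynomial, (\ref{eq:holes}) reads $\langle\prod_i(1-\lambda x_i)\rangle={\rm E}\prod_b(1-\lambda y_b)^{-\alpha}$ for $|\lambda|<1$. Hence in case (a)
\[
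|\langle e_k\rangle|\le Q(Q+1)\cdots(Q+k-1)/k!,
\]
a value which the formula of \cite{schomerus} attains as $N\to\infty$.

Case (b) is a consequence of an inequality for functions of one variable.

\begin{theorem}\label{th:nik}
Let $f(x)=\prod_{a=1}^n|x-z_a|^{\xi_a}$ with arbitrary complex $z_a$ and real $\xi_a\ge1$, and put $d=\sum_a\xi_a$. For every $\eta\ge0$,
\begin{equation}\fl
f(1)^2\le\kappa(d,\eta)\oint f(x)^2|x-1|^{2\eta},\qquad
\kappa(d,\eta)=\frac{\Gamma(d+2\eta+2)\,\Gamma(\eta+1)^2}{\Gamma(d+1)\,\Gamma(2\eta+1)\,\Gamma(2\eta+2)}.
\label{eq:nik}
\end{equation}
For integer $d$ the constant is attained.
\end{theorem}

Since $\kappa(d,0)=d+1$, the choice $f=|q|^{p/2}$ gives
\begin{equation}
\max_{|x|=1}|q|^p\le(pk/2+1)\oint|q|^p
\label{eq:lp}
\end{equation}
for polynomials $q$ of degree $k$ and all real $p\ge2$. This is classical for even integers $p$. It was conjectured in general by Instanes \cite{instanes}, who proved it for $k\le4$ and for $p\ge6.8$.

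Theorem \ref{th:nik} also controls, at finite $N$, the factorization of the partition function which underlies the approximation in \cite{jokela}. For $\beta=2$ let
\[
D_N(w)=\frac1{N!}\oint\!\cdots\!\oint\prod_{i<j}|x_i-x_j|^2\prod_iw(x_i),\qquad M=N+\sum_a\xi_a.
\]
For a single charge $D_N=T_M(\xi)$, where in terms of the Barnes function \cite[equation (14)]{jokela}
\[
T_M(\xi)=\frac{G(1+\xi)^2\,G(1+M+\xi)\,G(1+M-\xi)}{G(1+2\xi)\,G(1+M)^2}.
\]
For distinct $z_a$, the correlation between the test charges is measured by
\[
R(N;\xi_1,\ldots,\xi_n)=\frac{D_N(w)\prod_{a<b}|z_a-z_b|^{2\xi_a\xi_b}}{\prod_aT_M(\xi_a)}.
\]

\begin{theorem}\label{th:fischer}
Let $\beta=2$, $N\ge1$, $\xi_1\ge0$ and $\xi_2,\ldots,\xi_n\ge1$. Then
\begin{equation}
R(N-1;\xi_1+1,\xi_2,\ldots,\xi_n)\le R(N;\xi_1,\xi_2,\ldots,\xi_n).
\label{eq:fischer}
\end{equation}
If all charges are $\ge1$, then dissolving the integer ones into the gas can only increase $R$. If moreover at most one charge is not an integer, then $R\le1$.
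\end{theorem}

When all charges are integers, $R\le1$ is the Hadamard--Fischer inequality for a Gram determinant. I have not proved $R\le1$ for two or more non-integer charges, nor (\ref{eq:pauli}) for non-integer $\xi_a$ at $\beta<2$.

Earlier results on several general test charges are mostly asymptotic. The Fisher--Hartwig formula states that $R\to1$ as $N\to\infty$ \cite{widom}. A version which is uniform in the positions, up to a bounded factor, is given in \cite{fahs}, and the extension to all $\beta$ in \cite{cmnn}. The value $\beta=2$ also separates the two regimes of the large-distance pair correlation of the uniform gas \cite{assiotis}. The closest analogue of (\ref{eq:pauli}) is the incompressibility estimate for Laughlin states in the plane \cite{lry}, which concerns local averages for large $N$. Theorem \ref{th:holes} can be read as a pointwise form of Haldane's fractional exclusion principle \cite{haldane}. For $\eta=0$, inequalities of the type (\ref{eq:nik}) with larger constants are found in \cite{emn}. The counterpart of (\ref{eq:lp}) for entire functions is proved in \cite{bcos}.

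Theorem \ref{th:holes} will be obtained by comparing the norms of Jack polynomials in two dual ensembles. Theorems \ref{th:pauli}(b) and \ref{th:fischer} are then reduced to Theorem \ref{th:nik}. For the latter, I move the zeros to their extremal positions, which leads to a boundary value problem with a maximum principle.

\section{Reformulation in terms of holes}
Let $P_\lambda=P_\lambda^{(\alpha)}$ be the Jack symmetric functions. They are triangular in the monomial basis with respect to the dominance order, and orthogonal for the scalar product $\langle p_\lambda,p_\mu\rangle_\alpha=\delta_{\lambda\mu}z_\lambda\alpha^{\ell(\lambda)}$. Put $h_\lambda=\langle P_\lambda,P_\lambda\rangle_\alpha$. We need three standard facts \cite[section VI.10]{macdonald}.

First, for every symmetric function $f$ the Pieri rule gives
\begin{equation}
fP_\mu=\sum_{\lambda\supseteq\mu}f_{\lambda\mu}P_\lambda.
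\label{eq:pieri}
\end{equation}

Second, let $(\cdot,\cdot)_x$ be the scalar product defined by the normalized weight $\prod_{i<j}|x_i-x_j|^{2/\alpha}$ of $N$ points on the circle. In $N$ variables, $P_\lambda$ vanishes if $\lambda$ has more than $N$ rows. The other $P_\lambda$ are orthogonal, with
\begin{equation}
\|P_\lambda\|_x^2=h_\lambda\prod_{(i,j)\in\lambda}\frac{N+\alpha(j-1)-i+1}{N+\alpha j-i}.
\label{eq:normx}
\end{equation}

Third, the algebra automorphism $\omega:p_k\mapsto-\alpha p_k$ sends $P_\lambda^{(\alpha)}$ to a nonzero multiple of $P_{\lambda'}^{(1/\alpha)}$, where $\lambda'$ is the transposed diagram.

Formula (\ref{eq:normx}) has been used to bound moments of traces \cite{jiang}, and the duality to evaluate moments of secular polynomials \cite{matsumoto}. Here we combine them in two steps.

1) Let $(\cdot,\cdot)_y$ be the scalar product for $m$ points with the normalized weight $\prod_{b<c}|y_b-y_c|^{2\alpha}$. Inspection of the power sums shows that $\omega$ is an isometry from $\langle\cdot,\cdot\rangle_\alpha$ to $\langle\cdot,\cdot\rangle_{1/\alpha}$. Hence (\ref{eq:normx}), with $(\alpha,N,\lambda)$ replaced by $(1/\alpha,m,\lambda')$, gives for $\lambda_1\le m$
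\[
\|\omega P_\lambda\|_y^2=h_\lambda\prod_{(i,j)\in\lambda}\frac{\alpha(m-j+1)+i-1}{\alpha(m-j)+i}.
\]
For diagrams in the rectangle with $N$ rows and $m$ columns we thus have
\begin{equation}\fl
\frac{\|P_\lambda\|_x^2}{\|\omega P_\lambda\|_y^2}=\prod_{(i,j)\in\lambda}\theta_{ij},\qquad
\theta_{ij}=\frac{N+\alpha(j-1)-i+1}{N+\alpha j-i}\cdot\frac{\alpha(m-j)+i}{\alpha(m-j+1)+i-1}.
\label{eq:theta}
\end{equation}
In both fractions the numerator is positive, and the denominator exceeds it by $\alpha-1$. Therefore $0<\theta_{ij}\le1$ when $\beta\le2$.

Define the orthonormal systems $X_\lambda=P_\lambda(x)/\|P_\lambda\|_x$ and $Y_\lambda=(\omega P_\lambda)(y)/\|\omega P_\lambda\|_y$, with $\lambda$ in the rectangle. By (\ref{eq:pieri}) and its image under $\omega$,
\[
(X_\lambda,fX_\mu)_x=f_{\lambda\mu}\frac{\|P_\lambda\|_x}{\|P_\mu\|_x},\qquad
(Y_\lambda,(\omega f)Y_\mu)_y=f_{\lambda\mu}\frac{\|\omega P_\lambda\|_y}{\|\omega P_\mu\|_y}.
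\]
Both vanish unless $\lambda\supseteq\mu$. In that case, by (\ref{eq:theta}),
\begin{equation}
(X_\lambda,fX_\mu)_x=(Y_\lambda,(\omega f)Y_\mu)_y\prod_{(i,j)\in\lambda\setminus\mu}\sqrt{\theta_{ij}}.
\label{eq:elements}
\end{equation}

2) Since $\theta_{ij}\le1$, we can attach to the boxes of the rectangle independent random signs $\sigma_{ij}=\pm1$ with mean $\sqrt{\theta_{ij}}$. Put $\sigma_\lambda=\prod_{(i,j)\in\lambda}\sigma_{ij}$. For $\lambda\supseteq\mu$, the product in (\ref{eq:elements}) is the mean of $\sigma_\lambda\sigma_\mu$.

By triangularity, the $X_\lambda$ span the symmetric polynomials of degree at most $m$ in each variable. After normalization we can thus write $\Psi=\sum_\lambda c_\lambda X_\lambda$ with $\sum_\lambda|c_\lambda|^2=1$. The functions $\Phi_\sigma=\sum_\lambda\sigma_\lambda c_\lambda Y_\lambda$ are then normalized too, and (\ref{eq:elements}) gives
\[
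(\Psi,f\Psi)_x={\rm E}_\sigma\,(\Phi_\sigma,(\omega f)\Phi_\sigma)_y.
\]
This is (\ref{eq:holes}), for holes with joint density proportional to ${\rm E}_\sigma|\Phi_\sigma(y)|^2\prod_{b<c}|y_b-y_c|^{2\alpha}$.

The choice $f=p_k$ shows that all nonconstant Fourier modes of the real continuous function $\rho+\alpha\rho_{\rm h}$ vanish. It therefore equals its mean $N+\alpha m$. This proves Theorem \ref{th:holes}, and Theorem \ref{th:pauli}(a) follows from $\rho_{\rm h}\ge0$.

\section{Orthogonal polynomials}
Now let $\beta=2$. The density is $\rho(x)=w(x)K_N(x,x)$, where $K_N$ is the Christoffel--Darboux kernel of the weight $w$. Comparison with the definition of $\rho$, together with the extremal property of the kernel \cite{simon}, gives
\begin{equation}
\frac{D_{N-1}(|x-1|^2w)}{D_N(w)}=K_N(1,1)=\max_{\deg q\le N-1}\frac{|q(1)|^2}{\oint|q|^2w}.
\label{eq:christoffel}
\end{equation}

Assume Theorem \ref{th:nik} for the moment. In the setting of Theorem \ref{th:fischer}, rotate $z_1$ to $1$ and write $w=|x-1|^{2\eta}w_1$ with $\eta=\xi_1$. Up to a constant, $f=|q|\sqrt{w_1}$ is of the form required in Theorem \ref{th:nik}, with $d\le M-\eta-1$. As $\kappa$ increases strictly with $d$, we obtain
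\begin{equation}
w_1(1)K_N(1,1)\le\kappa(M-\eta-1,\eta)=\frac{T_M(\eta+1)}{T_M(\eta)},
\label{eq:step}
\end{equation}
where the equality follows from $G(s+1)=\Gamma(s)G(s)$.

Raising $\xi_1$ by one multiplies $\prod_{a<b}|z_a-z_b|^{2\xi_a\xi_b}$ by $w_1(1)$. Hence (\ref{eq:christoffel}) and (\ref{eq:step}) give (\ref{eq:fischer}). The remaining statements of Theorem \ref{th:fischer} follow by lowering the integer charges to zero, one unit at a time. Here we use $T_M(0)=1$, and $R=1$ when at most one charge is left.

For $\eta=0$, inequality (\ref{eq:step}) says that $\rho\le M$ at an arbitrary point away from the charges, which is Theorem \ref{th:pauli}(b). For $w_1=1$ and $N=d+1$, the one-charge formula turns (\ref{eq:step}) into an equality. This shows that the constant in (\ref{eq:nik}) is attained for integer $d$. It remains to prove (\ref{eq:nik}).

\section{Extremal configurations}
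Fix the exponents, and consider $J=f(1)^2/\oint f^2|x-1|^{2\eta}$. We may assume that no $z_a$ equals $1$, since otherwise $J=0$.

1) We first move the zeros onto the circle. Let $s\ge0$ be the largest number for which $|x-z_a|^2-s|x-1|^2\ge0$ on the circle. This trigonometric polynomial of degree one has a zero $z'\ne1$ on the circle, so it is a positive multiple of $|x-z'|^2$. Substituting it for $|x-z_a|^2$ preserves $f(1)$ and does not increase the integral.

By compactness, $J$ attains its maximum over all positions on the circle. From now on we consider a maximizer. Coinciding zeros are merged, which keeps all exponents $\ge1$ and leaves $J$ stationary in each remaining angle $\tau_a\in(0,2\pi)$. Put $z_0=1$, $\tau_0=0$, $\xi_0=\eta+1$, and
\[
M=\sum_{a=0}^n\xi_a=d+\eta+1,\qquad W(t)=c\prod_{a=0}^n|x-z_a|^{2\xi_a},
\]
with $c$ chosen so that $\oint W=1$. The condition $\partial J/\partial\tau_a=0$ is
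\[
\oint\frac{W}{\sin^2(t/2)}\left[\cot\frac{t-\tau_a}2+\cot\frac{\tau_a}2\right]=0.
\]
(Relations of this kind are also the starting point in \cite{bcos}.) By the addition theorem, the integrand equals
\[
\frac{W}{\sin^2(\tau_a/2)}\left[\cot\frac{t-\tau_a}2-\cot\frac t2\right].
\]
Thus $\oint W\cot[(t-\tau_a)/2]$ has the same value for all $a=0,\ldots,n$. Since $W'=W\sum_a\xi_a\cot[(t-\tau_a)/2]$ integrates to zero, this value vanishes:
\begin{equation}
\oint W\cot\frac{t-\tau_a}2=0,\qquad a=0,\ldots,n.
\label{eq:balance}
\end{equation}

2) Introduce the Carath\'eodory function
\[
C(z)=\oint k(x,z)W,\qquad k(x,z)=\frac{x+z}{x-z}.
\]
Because $W'$ is Lipschitz, its Fourier series converges absolutely, so $C$ and $C'$ are continuous on the closed disc. Away from the $z_a$ the function $W$ is real analytic, so $C$ continues analytically across the circle. We have ${\rm Re}\,C>0$ inside the disc and ${\rm Re}\,C=W$ on the circle. As $k(x,z_a)=-\rmi\cot[(t-\tau_a)/2]$, equation (\ref{eq:balance}) says that $C(z_a)=0$. These are the only zeros of $C$ in the closed disc.

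We now use the classical derivation of a first-order equation for a weight with rational logarithmic derivative. Integration by parts gives
\[
zC'(z)=\oint k(x,z)(-\rmi W')=\sum_{a=0}^n\xi_a\oint k(x,z)k(x,z_a)W.
\]
The partial fraction identity $k(x,z)k(x,z_a)=1+k(z,z_a)[k(x,z)-k(x,z_a)]$ and $C(z_a)=0$ reduce this to
\begin{equation}
zC'(z)=M+C(z)\sum_{a=0}^n\xi_a\frac{z+z_a}{z-z_a}.
\label{eq:ode}
\end{equation}
Letting $z\to z_a$ we find $z_aC'(z_a)=-M/(2\xi_a-1)\ne0$. On the other hand, differentiating the definition of $C$ and taking the radial limit gives $C'(1)=-2\oint W/|x-1|^2$. The limit is justified by $|x-r|^2\ge r|x-1|^2$. Together these relations yield
\begin{equation}
J=\frac{cf(1)^2}{\oint W/|x-1|^2}=\frac{2(2\eta+1)\,cf(1)^2}{M}.
\label{eq:J}
\end{equation}

3) Define
\[
u(z)=\frac{2c\prod_{a=0}^n|z-z_a|^{2\xi_a}}{|C(z)|^2}.
\]
Near $z_a$ this is $|z-z_a|^{2\xi_a-2}$ times a continuous function. Since all $\xi_a\ge1$, \emph{$u$ is continuous on the closed disc}. By (\ref{eq:J}),
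\begin{equation}
\lim_{z\to1}\frac{u(z)}{|z-1|^{2\eta}}=\frac{(2\eta+1)J}{M}.
\label{eq:ulim}
\end{equation}
On the circle, away from the $z_a$, the outward radial derivative of $\ln|z-z_a|^2$ equals $1$. The sum in (\ref{eq:ode}) is imaginary there, so that $\partial_r\ln|C|^2=2M\,{\rm Re}(1/C)=Mu$. We arrive at
\begin{equation}
\partial_r\ln u=M(1-u).
\label{eq:pb}
\end{equation}
As $\ln u$ is harmonic in the disc, this is the Poisson--Boltzmann equation for a mean-field gas around the nonnegative charges $\xi_a-1$.

\section{Comparison with a single charge}
We compare $u$ with a solution of (\ref{eq:pb}) that has only the charge $\eta$ at $z=1$. For $\eta=0$ this solution is the constant $1$.

1) Let $F(z)={}_2F_1(-\eta,M-\eta;M+1;z)$. This function is continuous on the closed disc and analytic there except possibly at $z=1$, where Gauss's formula gives
\[
F(1)=\frac{\Gamma(M+1)\Gamma(2\eta+1)}{\Gamma(M+\eta+1)\Gamma(\eta+1)}.
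\]
By the hypergeometric equation, $\psi(t)=\rme^{\rmi Mt/2}(1-\rme^{\rmi t})^{-\eta}F(\rme^{\rmi t})$ solves
\[
\psi''=\left[\frac{\eta(\eta+1)}{4\sin^2(t/2)}-\frac{M^2}4\right]\psi,\qquad0<t<2\pi.
\]
This equation is real, so $B={\rm Im}(\bar\psi\psi')$ is constant.

For $2\eta$ not an integer, let $\psi_-\sim t^{-\eta}$ and $\psi_+\sim t^{\eta+1}$ be the real Frobenius solutions at $t=0$. Their Wronskian is $2\eta+1$. The connection formula for $F$ at $z=1$ reads
\[
\psi=F(1)\,\rme^{\rmi\pi\eta/2}\,\psi_-+\frac{\Gamma(M+1)\Gamma(-2\eta-1)}{\Gamma(-\eta)\Gamma(M-\eta)}\,\rme^{-\rmi\pi(\eta+1)/2}\,\psi_+.
\]
Using $\Gamma(-2\eta-1)/\Gamma(-\eta)=-\Gamma(\eta+1)/[2\cos(\pi\eta)\Gamma(2\eta+2)]$, we obtain
\begin{equation}
2B=\frac{\Gamma(M+1)^2}{\Gamma(M+\eta+1)\Gamma(M-\eta)}=(2\eta+1)F(1)^2\kappa(d,\eta).
\label{eq:B}
\end{equation}
By continuity in $\eta$, this holds for all $\eta\ge0$. In particular $B>0$, so $F$ has no zero on the circle.

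Now put
\[
u_0(z)=\frac{2B}{M}\,\frac{|1-z|^{2\eta}}{|F(z)|^2}.
\]
On the circle, for $z\ne1$, the Cauchy--Riemann equations give $2\,{\rm Im}(\psi'/\psi)=M-\partial_r\ln u_0$. The left side equals $2B/|\psi|^2=Mu_0$. Hence $u_0$ satisfies (\ref{eq:pb}).

2) The ratio $v=u/u_0$ is the squared modulus of an analytic function in the disc, and extends continuously to the closed disc. By (\ref{eq:ulim}) and (\ref{eq:B}),
\begin{equation}
v(1)=J/\kappa(d,\eta).
\label{eq:v1}
\end{equation}
On the circle, away from the $z_a$, equation (\ref{eq:pb}) gives $\partial_r\ln v=Mu_0(1-v)$.

To avoid derivatives at the $z_a$, let $v_\epsilon=v\prod_{a=0}^n|z-z_a|^{2\epsilon}$ with $\epsilon>0$, and write $s_+=\max(s,0)$. Because $v$ is bounded, the function $(\ln v_\epsilon)_+^3$ vanishes near each $z_a$. It also vanishes near any zero of $F$. It is therefore twice continuously differentiable on the closed disc, and it is subharmonic. Its outward flux is nonnegative:
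\[
\oint(\ln v_\epsilon)_+^2\,[(n+1)\epsilon+Mu_0(1-v)]\ge0.
\]
As $\epsilon\to0$, bounded convergence yields
\[
\oint(\ln v)_+^2\,u_0\,(1-v)\ge0.
\]
The integrand is continuous and nonpositive, and it is negative wherever $v>1$ and $z\ne1$. So $v\le1$ on the whole circle, and (\ref{eq:v1}) gives $J\le\kappa(d,\eta)$. This proves Theorem \ref{th:nik}, and with it Theorems \ref{th:pauli}(b) and \ref{th:fischer}.

\section{Sharpness}
1) \emph{The constant.} At $\beta=2$, place charges $\xi_a=1$ at distinct $M$th roots of unity other than $1$. The choice $q(x)\prod_a(x-z_a)=(x^M-1)/(x-1)$ in (\ref{eq:christoffel}) gives $\rho(1)=M$, so (\ref{eq:pauli}) is attained.

For any $\beta$ and one charge $\xi$ at $z=1$, multiply (\ref{eq:gas}) by $\sin t_i$, differentiate in $t_i$, integrate, and sum over $i$. This yields the general-$\beta$ form of the dipole formula of \cite{jokela,schomerus},
\[
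\oint\rho\cos t=-\frac{\xi N}{1+\xi+\beta(N-1)/2}.
\]
It follows that $\oint(N+Q-\rho)(1-\cos t)=O(1/N)$. Thus, also for $\beta<2$, no fixed positive amount can be subtracted from the bound (\ref{eq:pauli}).

2) \emph{The threshold in $\beta$.} For $N=n=1$ and $\xi=1$ we have $\rho=1-\cos(t-\tau_1)$. Its maximum $2$ exceeds $N+Q=1+2/\beta$ whenever $\beta>2$. In this range Theorem \ref{th:holes} fails for every $N$. Indeed, $\Psi=1+p_1/\|p_1\|_x$ has $m=1$ and $\rho=N+\|p_1\|_x\cos t$, while $\|p_1\|_x^2=\alpha N/(N+\alpha-1)>\alpha^2$ for $\alpha<1$.

3) \emph{The threshold in $\xi$.} For $\beta=2$ and $N=n=1$,
\[
\max\rho=\frac{\sqrt\pi\,\Gamma(\xi+1)}{\Gamma(\xi+1/2)}=\frac12\int_0^1\frac{1-s^{\xi+1/2}}{s^{1/2}(1-s)^{3/2}}\,\rmd s.
\]
This is strictly concave in $\xi$, and agrees with $N+Q=1+\xi$ at $\xi=0$ and $\xi=1$. Hence (\ref{eq:pauli}) is violated for every $0<\xi<1$.

\end{document}
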